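\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rad}{\mathrm{rad}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}

\title{A Birkhoff-von Neumann Decomposition with Few Terms \\ for Expanding $r$-Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a fractional perfect matching on $n$ vertices, whose entries are multiples of $1/r$ and whose conductance is at least $\varphi>0$, is exactly the average of $(r\log n/\varphi)^{O(1)}$ perfect matchings. The graph need not be bipartite. For fixed $r$ and $\varphi$, this reduces the number of terms from linear to polylogarithmic in $n$. In particular, bridgeless cubic graphs of any fixed expansion satisfy the Berge-Fulkerson Conjecture up to a polylogarithmic factor: they have $(\log n)^{O(1)}$ perfect matchings that cover all edges equally often.

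Sampling gives a few matchings whose average is nearly right. We correct the remaining error in all parts of the graph at once, using small subgraphs which respect the odd cuts and have little overlap.
\end{abstract}

\section{Introduction}
\label{sec:intro}

By the theorem of Birkhoff \cite{Bir} and von Neumann \cite{vN}, every fractional perfect matching $x$ of a bipartite graph has a decomposition
\[ x = a_1\cdot M_1+\ldots+a_q\cdot M_q \]
as a convex combination of perfect matchings. Edmonds' description of the perfect matching polytope \cite{Edm} gives the same for all graphs, and combinatorial algorithms for finding a decomposition are given in \cite{PW,Bar,Vaz}. Vazirani \cite{Vaz} bounds the number $q$ of terms by the number of edges in the support of $x$, and asks whether a better bound is possible. His bound on the denominators of the coefficients is exponential.

For a generic $x$, one more term than the dimension of the polytope is needed, so the question is of most interest when $x$ has a small denominator. Here the two cases differ sharply. If the graph is bipartite and $rx$ is integral, then K\"onig's theorem \cite{Kon} gives a decomposition with $r$ terms, however large the graph is. If the graph is non-bipartite, Seymour \cite{Sey} conjectured that $x$ is the average of $2r$ perfect matchings. The case $r=3$ is the Berge-Fulkerson Conjecture \cite{Ful}. Bounding the number of terms by any function of $r$ is equivalent to proving Seymour's conjecture with $2$ replaced by some function of $r$, since a $0/1$ matrix with boundedly many columns has bounded subdeterminants.

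In this paper, we prove such a bound up to a polylogarithmic factor, assuming that $x$ expands. Suppose that $rx$ is integral, and that the edges leaving any set $S$ of at most $n/2$ vertices have $x$-weight at least $\varphi|S|$. We show that there is an absolute constant $C$ such that
\[ \mbox{for every even } k\ge \left(\frac{r\log n}{\varphi}\right)^{C}, \quad x \mbox{ is the average of } kr \mbox{ perfect matchings.} \]
The formal statements are Theorem \ref{thm.main} and Corollary \ref{cor.terms}. The number of terms is polylogarithmic when $r$ and $1/\varphi$ are polylogarithmic, and it is $n^{o(1)}$ when they are $n^{o(1)}$. We do not prove either conjecture, and for graphs of very poor expansion our bound on the number of terms is worse than that of \cite{Vaz}.

Expansion does not remove the difficulty caused by odd cuts. Take a 3-edge-connected cubic expander, and replace any of its vertices by copies of the Petersen graph with one vertex deleted. The result is still an expander. The vector with $1/3$ on each edge of the Petersen graph has just one decomposition, in which six matchings have coefficient $1/6$. It follows that no odd $k$ works for the new graph. In the same way, one counterexample to the Berge-Fulkerson Conjecture would give an infinite family of expanders that are counterexamples.

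The closest earlier results concern combinations that may have negative coefficients. Seymour \cite{Sey} proved that $2rx$ is an integer combination of perfect matchings, and Lov\'asz \cite{Lov} determined the lattice of all such combinations; see also Silina \cite{Sil}. Abdi, Cornu\'ejols and Palion \cite{ACP} used this lattice to show that $k$ can be taken to be some power of two. None of these results gives a sublinear number of terms. Sharp results are known in special classes: for planar graphs \cite{Pla}, in certain ranges of large degree \cite{CFS}, and for regular graphs of large degree $r$ whose nontrivial eigenvalues are at most $r^{1-\epsilon}$ in absolute value \cite{FJ}. Our result allows every degree, parallel edges, tight odd cuts and arbitrarily small constant expansion.

Several of our tools are known. The overall plan is the absorption method \cite{RRS}, and inside small subgraphs we rely on Lov\'asz's theorem. Short augmenting paths in expanders were used by Lyons and Nazarov \cite{LN} in the bipartite case and by Cs\'oka and Lippner \cite{CL} in the non-bipartite case. We need such paths to avoid a prescribed set of vertices, and we give a separate proof which uses expander trimming \cite{SW}. Routing by random walks follows \cite{BFU}.

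\section{Preliminaries}
\label{sec.prelim}

Graphs may have parallel edges but no loops. We identify a matching with its incidence vector. We write $\one$ for the all-ones vector, $\|\cdot\|$ for the maximum norm and $\delta(S)$ for the set of edges leaving $S$. The number of edges inside $S$ is $e(S)$, and the number between disjoint sets $S$ and $T$ is $e(S,T)$. Logarithms are to base 2. A vector $z$ on the edges is {\em balanced} if $z(\delta(v))=0$ for every vertex $v$. A vertex set is {\em $M$-closed} if no edge of the matching $M$ leaves it.

\subsection{The Bipartite Case}

Direct all edges of a bipartite graph from one side to the other. Its balanced vectors are then exactly the circulations. We will use the integrality of flows in the following form: every circulation can be rounded to an integer circulation by moving each entry to its floor or its ceiling. The same integrality underlies K\"onig's theorem.

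\subsection{The Non-Bipartite Case}

Let $\cP(G)$ be the convex hull of the perfect matchings of $G=(V,E)$. Its points are the {\em fractional perfect matchings}. By \cite{Edm}, they are the solutions of
\begin{equation}
\label{eq.edmonds}
x\ge 0,\qquad x(\delta(v))=1 \ \ \forall v\in V,\qquad x(\delta(S))\ge 1 \ \ \forall S\subset V \mbox{ with } |S| \mbox{ odd}.
\end{equation}
An odd set $S$ is {\em nontrivial} if $3\le |S|\le n-3$, where $n=|V|$.

\begin{definition}
An {\em $r$-graph} is an $r$-regular graph in which $|\delta(S)|\ge r$ for every odd set $S$. Such a set is {\em tight} if equality holds. A {\em $k$-cover} of an $r$-graph is a list of $kr$ perfect matchings, with repetitions allowed, whose sum is $k\one$. A graph has {\em expansion $\varphi$} if $|\delta(S)|\ge\varphi\min\{|S|,n-|S|\}$ for all $S\subseteq V$.
\end{definition}

If $x$ is a fractional perfect matching and $rx$ is integral,ted then taking $rx_e$ copies of each edge $e$ gives an $r$-graph. So it suffices to find $k$-covers of $r$-graphs.

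\begin{notation}
Throughout, $G$ is an $r$-graph with $r\ge 3$, $n$ vertices and expansion $\varphi\in(0,1]$. We put $t=r\log n/\varphi\ge 3$. We write $\poly$ for any positive quantity bounded by $t^{c}$, where $c$ is an absolute constant. An indexed family of vertex sets is {\em $s$-local} if each set has at most $s$ vertices and each vertex lies in at most $s$ of the sets.
\end{notation}

We will use three classical facts.
\begin{enumerate}
\item[(F1)] Every face of a perfect matching polytope is obtained by setting some edges to zero and imposing $x(\delta(S))=1$ on a laminar family of odd sets \cite{ELP}.
\item[(F2)] Let $H$ be a connected graph in which every edge is in a perfect matching. If an integer vector $w$ is a linear combination of perfect matchings of $H$, then $2w$ is an integer combination of them \cite{Lov}.
\item[(F3)] In any graph, consider the subgraph induced by the vertices that some maximum matching leaves exposed. A maximum matching leaves at most one vertex exposed in each component of this subgraph. This is part of the Gallai-Edmonds theorem \cite{LP}.
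\end{enumerate}

\section{High Level Idea of the Construction}
\label{sec.high}

First suppose that $G$ has a nontrivial tight set $S$. Contracting $S$, or contracting its complement, gives a smaller $r$-graph. Both graphs have expansion $\varphi$, because each of their cuts is a cut of $G$ whose sides are at least as large. Given a $k$-cover of each, every edge of $\delta(S)$ lies in $k$ matchings of each cover, and every matching has just one such edge. Pairing up matchings that have the same edge gives a $k$-cover of $G$.

So, until Theorem \ref{thm.main}, we assume that {\em $G$ has no nontrivial tight set}. By parity, every nontrivial odd set then has $|\delta(S)|\ge r+2$. Since $(1-1/r)(r+2)\ge r$, we get
\begin{equation}
\label{eq.ball}
(\one+z)/r\in\cP(G)\quad\mbox{for every balanced $z$ with } \|z\|\le 1/r .
\end{equation}
This is enough to give a decomposition with a small error.

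\begin{lemma}
\label{lem.approx}
There is a positive integer $\beta=\poly$ such that the following holds. Let $h$ be a positive integer, and let $y$ be an integer vector such that $y-h\one$ is balanced and $\|y-h\one\|\le h/(3r)$. Then $y$ is the sum of $hr$ perfect matchings and a balanced integer vector of norm at most $\beta$.
\end{lemma}

\begin{proof}
Let $h_0=\lceil cr^3\log(rn)\rceil$ for a large constant $c$, and let $\beta=rh_0$. If $h\le h_0$, any $hr$ perfect matchings will do. Otherwise let $h'=\lceil h/2\rceil$ and $g=h-h'\ge h/3$. By (\ref{eq.ball}), the vector $(y-h'\one)/(gr)$ is the mean of a distribution on perfect matchings. Subtract $gr$ independent samples from $y$. The remainder has mean $h'\one$. By Hoeffding's inequality and a union bound over the edges, it is within $h'/(3r)$ of its mean with positive probability. Now apply induction on $h$.
\end{proof}

The error $z$ in this lemma has norm bounded independently of $h$, but it may be nonzero on every edge. We set aside in advance a few matchings that can be modified so as to change their sum by $2z$, whatever $z$ turns out to be. This involves three tasks.
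\begin{enumerate}
\item Find balanced vectors $z_j$ with a $\poly$-local family of supports, such that every possible error is a combination of them with small integer coefficients.
\item For one fixed perfect matching $M$, find a $\poly$-local family of $M$-closed sets $Y_j$ such that $z_j$ is a linear combination of differences of perfect matchings of $G[Y_j]$.
\item Write $2z_j$ as a sum of few such differences.
\end{enumerate}
A copy of $M$ can be modified independently on any number of disjoint sets $Y_j$. Thus one matching serves many indices $j$, and this is why the number of terms can be far below the dimension.

Most of the work is in the second task. The subgraph $G[Y_j]$ can have odd cuts which all its perfect matchings cross once, although $G$ has only trivial cuts of this kind. We must ensure that $z_j$ sums to zero on each of them. For this we take a few perfect matchings that cover $G$ almost evenly, and imitate each of them near $z_j$ by a small change to $M$.

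\section{The Construction}
\label{sec.constr}

\subsection{Short Generators for the Balanced Vectors}
\label{sec.gen}

Fix a maximum cut $(V_1,V_2)$ of $G$, and let $G_0$ be the bipartite spanning subgraph formed by its edges. Call the other edges {\em monochromatic}, and let $\mu$ be their number. By maximality, $G_0$ contains at least half of every cut of $G$, so it has expansion $\varphi/2$. Hypercubes have expansion 1.

\begin{lemma}
\label{lem.route}
There is an integer $\lambda=\poly$, with $\lambda\ge\log(rn)$, such that the following holds in $G$, in $G_0$ and in the hypercube of dimension $\lceil\log n\rceil$. Each pair $u,v$ of vertices has a random $u$--$v$ walk with at most $\lambda$ vertices, which visits a vertex $w$ with probability at most $g(u,w)+g(v,w)$. Here $g\ge0$ and $\sum_u g(u,w)\le\lambda$ for all $w$.

Hence, if walks are drawn independently for a list of pairs in which each vertex occurs at most $d$ times, where $d\ge1$, then any given vertex lies on more than $6d\lambda$ of them with probability at most $(rn)^{-6}$.
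\end{lemma}

\begin{proof}
Let the graph have $n'$ vertices and maximum degree $\Delta$. Consider the chain that takes each incident edge with probability $1/(2\Delta)$ and otherwise stays put. Its transition matrix $\Pi$ is symmetric. By Cheeger's inequality \cite{SJ}, all entries of $\Pi^\tau$ are at least $1/(2n')$ for some $\tau=\poly$. Choose a uniform vertex $y$, and join two walks of $\tau$ steps, from $u$ and from $v$, both conditioned to end at $y$. The law of each half is at most twice the unconditioned law. So we may take $g=2\sum_{i\le\tau}\Pi^i$. The last claim is the Chernoff bound $\Pr[X\ge a]\le 2^{-a}$, which holds for $a\ge 6\,\mathbb{E}X$.
\end{proof}

By a {\em cube on} a nonempty set $U$ we mean the hypercube of dimension $d=\lceil\log|U|\rceil$, together with a map from its nodes onto $U$ which is at most two-to-one. Its edges give a list of pairs in which each element of $U$ occurs at most $2d$ times. Every $S\subseteq U$ separates at least $\min\{|S|,|U\setminus S|\}$ of these pairs.

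\begin{lemma}
\label{lem.squares}
Let $b$ be a positive integer. An integer circulation of norm at most $b$ on a hypercube is an integer combination of its 4-cycles, with coefficients of absolute value at most $2b$.
\end{lemma}

\begin{proof}
Split the hypercube into two copies of the next smaller one, and let $y_0$ and $y_1$ be the restrictions of the circulation. Identifying the copies, $y_0+y_1$ is a circulation of norm at most $2b$. Rounding half of it gives $y_0+y_1=y_0'+y_1'$, where both summands are integer circulations of norm at most $b$. For each edge $e$ of the smaller hypercube, subtract $(y_0-y_0')_e$ times the 4-cycle through the two copies of $e$. The restrictions become $y_0'$ and $y_1'$, so no flow remains between the copies. Apply induction to each copy.
\end{proof}

\begin{lemma}
\label{lem.gen}
There are at most $(rn)^3$ balanced integer vectors $z_j$ with the following properties.
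\begin{enumerate}
\item We have $\|z_j\|\le\poly$, and the vertex sets $Z_j$ of their supports form a $\poly$-local family.
\item Every balanced integer vector $z$ equals $\sum_j a_jz_j$ for some integers $a_j$ with $|a_j|\le\poly\cdot\|z\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\epsilon_v=1$ on $V_1$ and $\epsilon_v=-1$ on $V_2$, and put $\partial y(v)=\epsilon_v\,y(\delta(v))$. A walk in $G_0$ from $u$ to $v$ gives a unit flow $p$ with $\partial p=\one_u-\one_v$. For each list of pairs below, we fix walks that satisfy the load bound of Lemma \ref{lem.route} at every vertex.

For each monochromatic edge $f=u_fv_f$, let $\epsilon_f$ be the common sign of its ends. Let $c_f$ be $\epsilon_f\one_f$ plus the flow of a $u_f$--$v_f$ walk in $G_0$, so that $\partial c_f=2\cdot\one_{u_f}$. Take a cube on the set of monochromatic edges, if there are any. For each of its pairs $f,f'$, include the balanced vector $c_f-c_{f'}-2p$, where $p$ is the flow of a $u_f$--$u_{f'}$ walk in $G_0$.

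If $z$ is balanced then $\sum_f\epsilon_fz_f=0$. Place a supply of $\epsilon_fz_f$ at one node that maps to $f$. Since the cube has expansion 1, the max-flow min-cut theorem gives an integer flow of norm at most $\|z\|$ with these supplies. Use its entries as coefficients of the vectors just included, and subtract the result from $z$. What remains is an integer circulation $y$ in $G_0$ of norm at most $\poly\cdot\|z\|$.

Next take a cube $Q$ on $V$, and choose one node above each vertex. Route each edge of $G_0$ in $Q$ between the chosen nodes, and route each edge of $Q$ in $G_0$. This defines linear maps $\iota$, from flows in $G_0$ to flows in $Q$, and $\pi$, in the other direction. Both preserve circulations and increase norms by a factor of at most $\poly$. Include $\one_e-\pi\iota\one_e$ for each edge $e$ of $G_0$, and include the image under $\pi$ of each 4-cycle of $Q$. Now
\[ y=\sum_e y_e\,(\one_e-\pi\iota\one_e)+\pi(\iota y), \]
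and applying Lemma \ref{lem.squares} to $\iota y$ gives the second property. The first follows from the bounds on the lengths and loads of the walks.
\end{proof}

\subsection{Short Augmenting Paths}
\label{sec.aug}

Fix a perfect matching $M$ of $G$, and put
\[ \theta=\varphi/6,\qquad \gamma=1/(8\lambda),\qquad L=\lceil 48r/(\gamma\varphi)\rceil . \]
In this section we assume $n\ge L+3$. Our paths will have to avoid vertices that have already been used too often. We first enlarge the set of those vertices.

\begin{definition}
An $M$-closed set $P$ is {\em trimmed} if $|P|\le n/8$ and $|\delta(P\cup T)|\ge|\delta(P)|+\theta|T|$ for every $M$-closed set $T$ disjoint from $P$ with $|P\cup T|\le 3n/4$.
\end{definition}

\begin{lemma}
\label{lem.trim}
Every $M$-closed set $D$ with $r|D|/\theta\le n/8$ lies in a trimmed set $P$ with $|P|\le r|D|/\theta$.
\end{lemma}

\begin{proof}
Minimize $|\delta(P)|-\theta|P|$ over the $M$-closed sets $P\supseteq D$ of size at most $3n/4$. All these sets have $|\delta(P)|\ge2\theta|P|$. So the minimizer has $\theta|P|\le|\delta(D)|\le r|D|$, and it is trimmed.
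\end{proof}

For the rest of this section, $P$ is trimmed and $X\subseteq V\setminus P$ has at most $s$ vertices, where $1\le s\le\poly$. We put
\[ H=G-P-X,\qquad \sigma=\lceil16rs/\theta\rceil . \]
Let $N$ be a matching of $H$ with an exposed vertex $\rho$. We write $v'$ for the mate of $v$ in $N$, and alternating paths are taken in $H$ with respect to $N$. Let $d(v)$ be the least length of an even alternating path from $\rho$ to $v$. For an integer $\tau\ge0$, define
\[ O=\{v: d(v)\le\tau\},\qquad O^+=\{v: d(v)\le\tau+3L\},\qquad b=|O^+\setminus O| . \]
A vertex $v\in O\setminus\{\rho\}$ is a {\em base} if $v'\notin O^+$. Let $I$ be the set of mates of bases, and let $T=O\cup I$.

If the search from $\rho$ had run to completion without augmenting, each base would have its own odd component of $G[O]$. The next lemma shows that this is nearly true whenever $b$ is small.

\begin{lemma}
\label{lem.blossoms}
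There is a family $\cB$ of odd components of $G[O]$, each with at most $L$ vertices, such that
\[ 0\le|I|-|\cB|\le 2b+|R|/L , \]
where $R$ is the set of vertices of $O$ outside these components.
\end{lemma}

\begin{proof}
A {\em blossom} at a base $v$ is a set $B\ni v$ such that $N$ matches $B\setminus\{v\}$ perfectly, and each vertex of $B$ is reached from $v$ by an even alternating path inside $B$. Let $\rad(B)$ be the least length that suffices for all these paths. We use the following observation.
\begin{enumerate}
\item[$(*)$] If an alternating path from $\rho$ first meets $B$ after $\ell$ edges, and the last of these edges is not the matching edge $v'v$, then $d(v')\le\ell+\rad(B)+1$.
\end{enumerate}
Indeed, that last edge is not in $N$. So we may continue backwards along an even path inside $B$ to $v$, and then go to $v'$.

Let $B_v$ be maximal among the blossoms at $v$ that have at most $L$ vertices. Call $v$ {\em closed} if no edge joins $B_v$ to $O\setminus B_v$, and in that case put $B_v^\circ=B_v^+=B_v$.

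Otherwise, take an edge $uw$ with $u\in O\setminus B_v$ and $w\in B_v$, and a shortest even alternating path $Q$ from $\rho$ to $u$. Since $d(v')>\tau+3L$, observation $(*)$ shows that $Q$ meets $B_v$, as otherwise we could append $uw$. It also shows that $Q$ first enters $B_v$ through $v'v$. The part of $Q$ after its last vertex in $B_v$, followed by $uw$, is an odd alternating ear with at most $\tau-d(v)$ inner vertices. Adding them to $B_v$ gives a blossom $B_v^+$, and $|B_v^+|>L$ by maximality. Let $B_v^\circ$ consist of $B_v$ and an initial part of the ear, chosen so that $|B_v^\circ|=L$.

In both cases,
\begin{equation}
\label{eq.rad}
d(v)+\rad(B_v^+)\le\tau+L .
\end{equation}
By $(*)$ and (\ref{eq.rad}), a shortest even alternating path from $\rho$ to $v$ meets $B_v^+$ only in $v$. Hence $B_v^+\subseteq O^+$.

We claim that the sets $B_v^\circ$ are disjoint. Suppose that $B_v^\circ$ meets $B_u^\circ$, where $u\ne v$ and $d(v)\le d(u)$. Follow a shortest even alternating path from $\rho$ to $v$, and continue for at most $L$ steps inside $B_v^\circ$ to a common vertex. If this path does not first enter $B_u^+$ through $u'u$, then $(*)$ and (\ref{eq.rad}) give $d(u')\le\tau+2L+1$, which is impossible. So it enters through $u'u$. If $u$ comes before $v$, then $d(u)<d(v)$. If $u$ comes after $v$, then $u'\in B_v^+\subseteq O^+$. Both are contradictions, and the claim follows.

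Let $\cB$ consist of the sets $B_v$ for which $v$ is closed and $B_v\subseteq O$. These are odd components of $G[O]$. By the claim, at most $b$ closed bases are omitted, and at most $(|R|+b)/L$ bases are not closed.
\end{proof}

\begin{lemma}
\label{lem.grow}
Suppose that no augmenting path from $\rho$ has length at most $\tau+1$.
\begin{enumerate}
\item If $|T|\le n/2$ and $|O|\ge\sigma$, then $b\ge\theta|O|/(64r)$.
\item If $|T|>n/2$ and $|O|\le(1-\gamma)n$, then $\mu+\big||O|-n/2\big|\le\Gamma\,(b+s+|P|)$. Here $\Gamma=\poly$ is at least 1 and does not depend on $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ consist of $X$, the vertices of $O^+\setminus O$ and their mates. Every edge of $G$ that leaves $O$ ends in $I\cup F\cup P$. To see this, let $u\notin O$ be a neighbor in $H$ of $v\in O$. Then $u$ is matched. Either $u$ lies on a shortest even alternating path to $v$, or that path extends through $u$ to $u'$. In both cases $u'\in O^+$, and so $u\in I\cup F$.

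Take $\cB$ and $R$ from Lemma \ref{lem.blossoms}. Let $U=O\setminus R$, and let $\kappa$ be the number of members of $\cB$ that are not singletons. Put
\[ \eta=4b+s+|R|/L\ \ge\ (|I|-|\cB|)+|F| . \]
At least $r|\cB|+2\kappa$ edges leave $U$, and they all end in $I\cup F\cup P$. Also,
\[ e(U,I)=r|I|-2e(I)-e(I,V\setminus(U\cup I)). \]
Therefore
\begin{equation}
\label{eq.count}
2\kappa+2e(I)+e(I,V\setminus(U\cup I))\ \le\ e(U,P)+r\eta .
\end{equation}

For the first part, (\ref{eq.count}) gives $e(T,V\setminus(T\cup P))\le e(T,P)+2r\eta$. In other words, $|\delta(P\cup T)|\le|\delta(P)|+2r\eta$. No edge of $M$ joins $T$ to $P$. Each member of $\cB$ sends an edge of $M$ to $I\cup F$, so $M$ matches at most $\eta$ vertices of $I$ outside $U$. It matches at most $|F|\le\eta$ vertices of $O$ outside $T$. Adding at most $2\eta$ vertices to $T$ therefore gives an $M$-closed set $\overline T$, disjoint from $P$, with
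\[ |\delta(P\cup\overline T)|\le|\delta(P)|+4r\eta . \]
If $|P\cup\overline T|\le3n/4$, then $\theta|T|\le4r\eta$ because $P$ is trimmed. If not, then $2\eta\ge n/8$, and the same inequality holds. Since $4r|R|/L\le\theta|T|/2$, we get $b\ge\theta|T|/(32r)-s/4$. The choice of $\sigma$ gives the first part.

For the second part, let $\eta'=\eta+|P|$, so that both sides of (\ref{eq.count}) are at most $r\eta'$. The edges leaving $R$ end in $I\cup F\cup P$. Hence $\gamma\varphi|R|\le|\delta(R)|\le2r\eta'$. By the choice of $L$ we have $|R|/L\le\eta'/2$, and so
\[ \eta'\le2(4b+s+|P|) . \]
Similarly $|\delta(T)|\le2r\eta'$, which gives $|V\setminus T|\le2r\eta'/\varphi$. The members of $\cB$ that are not singletons contain at most $Lr\eta'$ vertices. So all but $\poly\cdot\eta'$ vertices lie in $I$ or in the set $U_1$ of singleton members of $\cB$.

The set $U_1$ is independent and $e(I)\le r\eta'$. Thus all but $\poly\cdot\eta'$ edges lie in $\delta(I)$, and $\mu\le\poly\cdot\eta'$. Finally, $0\le|I|-|U_1|\le\eta+\kappa$, so $\big||O|-n/2\big|\le\poly\cdot\eta'$.
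\end{proof}

\begin{lemma}
\label{lem.augment}
Suppose that $H$ has even order, and that every set of fewer than $\sigma$ of its vertices is covered by some matching of $H$. Suppose also that
\begin{enumerate}
\item[(a)] $H$ is bipartite with sides of equal size, or
\item[(b)] $\mu\ge2\Gamma(s+|P|)$.
\end{enumerate}
Then for every matching $N$ of $H$ that is not perfect, there is a larger matching $N'$ of $H$ with $|N\triangle N'|\le\poly$.
\end{lemma}

\begin{proof}
Fix an exposed vertex $\rho$. Throughout, we are done if we find an augmenting path of length $\poly$, so we assume that we find none.

First we show that $|O|\ge\sigma$ for $\tau=2\sigma$. Otherwise some matching $N^*$ covers $O$. Consider the path of $N\triangle N^*$ that starts at $\rho$. It has fewer than $2\sigma$ edges, as $|O|<\sigma$. It is not augmenting, so it has even length and ends at a vertex of $O$ which $N^*$ does not cover. This is a contradiction.

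Now increase $\tau$ in steps of $3L$. By the first part of Lemma \ref{lem.grow}, we reach $|T|>n/2$ with $\tau=\poly$. In case (a), do this for two exposed vertices on opposite sides. Their sets $T$ intersect, so two short alternating paths from them traverse one edge of $N$ in opposite directions. Since $H$ is bipartite, the union of these paths contains an augmenting path.

In case (b), the two parts of Lemma \ref{lem.grow} show that, while $|O|\le(1-\gamma)n$, each step increases $|O|$ by at least
\[ \min\big\{|O|,\ 1+\big||O|-n/2\big|\big\}/\poly . \]
So we reach $|O|>(1-\gamma)n$ with $\tau=\poly$. For a uniformly random pair of vertices, the walk of Lemma \ref{lem.route} in $G$ meets $V\setminus O$ with probability at most $2\gamma\lambda=1/4$. Hence some $v\in O$ is joined to at least $3n/4$ vertices by walks inside $O$, each with at most $\lambda$ vertices.

Switch $N$ along a shortest even alternating path from $\rho$ to $v$, and call the result $N_1$. It has a second exposed vertex $\rho_2$. Repeat the argument for $N_1$ and $\rho_2$. Unless we find a short augmenting path, even alternating paths of length $\poly$ from $\rho_2$ reach more than $(1-\gamma)n$ vertices. One of these paths ends at a vertex $u\ne v$ that is joined to $v$ by a walk $W$ as above. Switching along it gives a matching $N_2$ that leaves both $u$ and $v$ exposed.

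Let $H'$ be the subgraph induced by this last path together with shortest even $N$-alternating paths from $\rho$ to the vertices of $W$, including the path already used for $v$. It has $\poly$ vertices. The matchings $N$ and $N_2$ restrict to matchings of $H'$ of equal size, and no edge of either leaves $H'$. Suppose that these restrictions are maximum. Then each vertex of $W$ is left exposed by some maximum matching of $H'$, so $u$ and $v$ lie in one of the components in (F3). But $N_2$ leaves both exposed. Hence $H'$ contains an augmenting path for $N$.
\end{proof}

\subsection{Imitating a Perfect Matching Locally}
\label{sec.imitate}

\begin{lemma}
\label{lem.imitate}
Let $A$ be a perfect matching of $G$, and let $(X_j)$ be a $\poly$-local family of vertex sets. There are perfect matchings $A^j$ such that $A^j$ contains every edge of $A$ that meets $X_j$, and the sets $V(A^j\triangle M)$ form a $\poly$-local family.
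\end{lemma}

\begin{proof}
We may assume that the sets are nonempty and $A$-closed, and that the family is $s$-local with $s=\poly$. If $n<L+3$, take $A^j=A$. Otherwise define $\sigma$ as in Section \ref{sec.aug}. Let $X_j^+$ be the set of vertices within distance $2\sigma$ of $X_j$ in the graph $M\cup A$. These sets form an $\omega$-local family, where $\omega=(4\sigma+1)s$.

{\bf One set.} Let $P$ be a trimmed set disjoint from $X_j^+$, and let $H=G-P-X_j$. We show that any set $Z$ of fewer than $\sigma$ vertices of $H$ is covered by a matching of $H$.

Deleting $X_j$ from the cycles of $M\cup A$ that meet it leaves paths which begin and end with edges of $A$. On such a path with at most $4\sigma$ vertices, use $A$. On a longer path $v_0v_1v_2\ldots$, choose $i<\sigma$ with $v_{2i}\notin Z$, use $A$ on $v_0,\ldots,v_{2i-1}$, and leave $v_{2i}$ exposed. Do the same from the other end. All this takes place inside $X_j^+$. The remaining vertices of $H$ are matched by $M$, and the resulting matching covers $Z$.

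Suppose that (a) or (b) of Lemma \ref{lem.augment} holds. The edges of $M$ in $H$ leave at most $s$ vertices exposed. Applying that lemma at most $s$ times gives a perfect matching of $H$. Add the edges of $A$ in $X_j$ and the edges of $M$ in $P$. We obtain a perfect matching $A^j$ such that $V(A^j\triangle M)$ avoids $P$ and has at most $\ell=\poly$ vertices.

{\bf All the sets.} We work in phases. Suppose that $J$ indices remain at the start of a phase; note that $J\le sn\le\omega n$. We will treat at least half of them, using each vertex at most $\poly$ times. This suffices, as there are then $O(\log(sn))$ phases. Put $K=64\omega r/\theta$.

First suppose that $J/K<\mu<4\Gamma s$. Then both $J$ and $\mu$ are at most $\poly$. Add to each remaining $X_j$ the ends of all monochromatic edges and their mates in $A$, and take $P=\emptyset$. Now $H$ is bipartite and is perfectly matched by $A$, so (a) holds. The argument above, with a larger value of $s$, treats all $J$ indices.

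Otherwise $\mu\le J/K$ or $\mu\ge4\Gamma s$. Treat indices one at a time. Let $D$ be the set of vertices that lie in at least $4\Gamma K\ell r/\theta$ of the sets $V(A^j\triangle M)$ chosen so far in this phase. It is $M$-closed, and
\[ r|D|/\theta\le J/(4\Gamma K)\le J/(16\omega) . \]
If $\mu\le J/K$, add to $D$ the ends of all monochromatic edges and their mates in $M$. This increases $r|D|/\theta$ by at most $4\mu r/\theta\le J/(16\omega)$. In either case, Lemma \ref{lem.trim} gives a trimmed set $P\supseteq D$ with $|P|\le J/(8\omega)$. It meets at most $J/8$ of the sets $X_j^+$. So, until half the indices are treated, some untreated $j$ has $X_j^+\cap P=\emptyset$.

If $\mu\le J/K$, then $G-P$ is bipartite and is perfectly matched by $M$, while $X_j$ is perfectly matched by $A$. Hence (a) holds. If $\mu>J/K$, then both $s$ and $|P|$ are at most $\mu/(4\Gamma)$, so (b) holds. Thus we can choose $A^j$ with $V(A^j\triangle M)$ disjoint from $D$, as required.
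\end{proof}

\subsection{Dealing with the Odd Cuts}
\label{sec.cuts}

\begin{lemma}
\label{lem.regions}
For the vectors $z_j$ of Lemma \ref{lem.gen}, there is a $\poly$-local family of $M$-closed sets $Y_j$ such that $z_j$ is a linear combination of differences of perfect matchings of $G[Y_j]$.
\end{lemma}

\begin{proof}
Put $c=12\lambda\lceil\log n\rceil$ and $L'=rc+1$. If $n\le L'+1$, then by (\ref{eq.ball}) we may take $Y_j=V$. So assume that $n>L'+1$.

Apply Lemma \ref{lem.approx} to $y=h\one$ with $h=(r+1)\beta+1$. It gives $q=hr$ perfect matchings $A_1,\ldots,A_q$, and each edge lies in at least $h-\beta>q/(r+1)$ of them. Therefore
\begin{equation}
\label{eq.few}
\mbox{an edge set that meets each $A_i$ at most once has at most $r$ edges.}
\end{equation}

Partition $V$ into connected {\em groups}, each with between $L'$ and $(r+1)L'$ vertices. To do so, root a spanning tree, repeatedly cut off a minimal rooted subtree with at least $L'$ vertices, and attach what is left to an adjacent group. Say that two vertices are {\em one step} apart if they are adjacent, or lie in one group, or are within distance $L'$ in some graph $M\cup A_i$. Each vertex is one step from at most $\poly$ others.

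Let $W_j$ be the set of vertices within seven steps of $Z_j$. Take a cube on $W_j$, draw walks in $G$ for its pairs, and let $X_j$ consist of $W_j$ and these walks. Apply Lemma \ref{lem.route} to the list of each $j$, and also to the union of all the lists. By a union bound, we can choose the walks so that $(X_j)$ is $\poly$-local and, for each $j$, no vertex lies on more than $c$ of the walks for $j$.

Apply Lemma \ref{lem.imitate} to each $A_i$, obtaining matchings $A_i^j$. Let $Y_j$ be the least $M$-closed set containing $X_j$ and all the sets $V(A_i^j\triangle M)$. The family $(Y_j)$ is $\poly$-local. Fix $j$, and let $x^*$ be the average of $M,A_1^j,\ldots,A_q^j$. It vanishes on $\delta(Y_j)$, so it suffices to show that $x^*\pm\epsilon z_j\in\cP(G)$ for small $\epsilon>0$.

The vector $x^*$ is positive on every edge that meets $X_j$, and hence on the support of $z_j$. By (\ref{eq.edmonds}), it remains to show that $z_j(\delta(S))=0$ for every odd set $S$ whose cut meets $M$ and each $A_i^j$ exactly once.

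Let $F$ be the set of edges of $\delta(S)$ that meet $X_j$. On these edges $A_i^j$ agrees with $A_i$. So $F$ meets each $A_i$ at most once, and $|F|\le r$ by (\ref{eq.few}). Each pair of the cube that $S$ separates has a walk through an edge of $F$, so there are at most $rc$ such pairs. After replacing $S$ by its complement if necessary, we have
\[ |S\cap W_j|\le rc<L' . \]
Let $b\in S$ be the end of the unique edge of $M$ in $\delta(S)$. Write $W^{(p)}$ for the set of vertices within $p$ steps of $Z_j$.

We claim that every $v\in S\cap W^{(5)}$ is within two steps of $b$. The group of $v$ is connected, lies in $W^{(6)}$ and has at least $L'$ vertices. So it contains an edge $f$ from a vertex $y\in S$ to a vertex outside $S$. If $f\in M$, then $y=b$. Otherwise $f$ lies in some $A_i$, and hence on a cycle of $M\cup A_i$. Follow this cycle from $y$, starting with the edge of $M$. Its first $L'$ edges stay in $W_j$, so one of them leaves $S$. The first edge that does so lies in $F$ and is different from $f$. It is therefore not in $A_i$. So it is the edge of $M$ at $b$, and the claim follows.

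If $S$ misses $Z_j$, we are done. Otherwise the claim gives $b\in W^{(2)}$, and then $S\cap W^{(5)}\subseteq W^{(4)}$. Thus any component $K$ of $G[S]$ that meets $Z_j$ lies in $W^{(4)}$, and $\delta(K)\subseteq F$. Some $A_i$ meets $\delta(K)$, and it does so exactly once, so $|K|$ is odd. Also $|\delta(K)|\le r$ and $|K|<L'<n-1$. Since $G$ has no nontrivial tight set, $K$ is a single vertex. Consequently
\[ z_j(\delta(S))=\sum_{v\in S\cap Z_j}z_j(\delta(v))=0 . \qedhere \]
\end{proof}

\subsection{Integer Combinations in a Small Graph}
\label{sec.small}

In this section $H$ is any graph that has a perfect matching. For a face $F$ of $\cP(H)$, let $\Lambda(F)$ be the lattice generated by the differences of the vertices of $F$.

\begin{lemma}
\label{lem.face}
If an integer vector $w$ lies in the linear span of $\Lambda(F)$, then $2w\in\Lambda(F)$.
\end{lemma}

\begin{proof}
Since $w$ is balanced, it suffices to write $2w$ as an integer combination of vertices of $F$. We use induction on the order of $H$. Delete the edges that vanish on $F$, and take a laminar family as in (F1). If it has no nontrivial member, apply (F2) to each component.

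Otherwise let $S$ be a nontrivial member. Each other member of the family, or its complement, lies on one side of $\delta(S)$. So the family defines faces $F_1$ and $F_2$ for the two graphs obtained by contracting one side. The vertices of $F$ are exactly the unions of a vertex of $F_1$ and a vertex of $F_2$ that use the same edge of $\delta(S)$. For each $e\in\delta(S)$, fix a vertex $N_1^e\cup N_2^e$ of $F$ that contains $e$.

By induction, the two restrictions of $2w$ are integer combinations $\sum a_NN$ and $\sum b_NN$ of vertices of $F_1$ and $F_2$. In each, the coefficients of the matchings containing $e$ sum to $2w_e$. Writing $e(N)$ for the edge of $N$ in $\delta(S)$, we have
\[ 2w=\sum a_N\,(N\cup N_2^{e(N)})+\sum b_N\,(N_1^{e(N)}\cup N)-\sum_{e\in\delta(S)}2w_e\,(N_1^e\cup N_2^e). \qedhere \]
\end{proof}

\begin{lemma}
\label{lem.short}
Let $H$ have fewer than $s$ edges, and let $z$ be an integer vector in the linear span of $\Lambda(\cP(H))$. Then $2z$ is a sum of $O(s^5+s^2\|z\|)$ differences of perfect matchings of $H$.
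\end{lemma}

\begin{proof}
We describe two operations on a nonzero vector $w\in\Lambda(F)$. Each subtracts differences of vertices of $F$.

{\bf Reducing the norm.} Let $x$ be the average of at most $s$ vertices that affinely span $F$. Every inequality of (\ref{eq.edmonds}) that is not tight on all of $F$ has slack at least $1/s$ at $x$. So $x+w/K\in F$ for $K=s^2\|w\|$. Write $x$ and $x+w/K$ as convex combinations of at most $s$ vertices each. This expresses $w$ as a real combination of at most $2s$ differences, whose coefficients have total absolute value at most $2K$. Round the coefficients towards zero and subtract. We use at most $2s^2\|w\|$ differences, and the remainder has norm at most $2s$.

{\bf Passing to a facet.} Suppose that $\|w\|\le2s$. Let $F'$ be a facet of $F$, and let $f$ be the linear part of an inequality of (\ref{eq.edmonds}) that defines it. The binary vector space $\Lambda(F)/2\Lambda(F)$ has dimension less than $s$. So subtracting at most $s$ differences leaves $2w_1$, where $w_1\in\Lambda(F)$ and $\|w_1\|\le2s$.

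The values of $f$ on differences are integers in $[-s,s]$. Let $a$ be a positive one. The integer $f(w_1)$ lies in the group that they generate, so it is congruent modulo $a$ to a sum of fewer than $s$ of them. Since $|f(w_1)|\le2s^2$, adding copies of $\pm a$ shows that $f(w_1)$ is a sum of at most $4s^2$ of them. Subtract each of the corresponding differences twice. The remainder has norm $O(s^2)$, and it is twice an integer vector in the span of $\Lambda(F')$. By Lemma \ref{lem.face}, it lies in $\Lambda(F')$.

Start with $F=\cP(H)$ and $w=2z$, which lies in $\Lambda(F)$ by Lemma \ref{lem.face}. Reduce the norm, and then alternate the two operations. Each round uses $O(s^4)$ differences and lowers the dimension of $F$. After fewer than $s$ rounds the remainder is zero.
\end{proof}

\subsection{Upper Bounding the Denominator and the Number of Terms}
\label{sec.final}

\begin{theorem}
\label{thm.main}
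There is an absolute constant $C$ such that the following holds. Let $G$ be an $r$-graph with $n$ vertices and expansion $\varphi\in(0,1]$. Then $G$ has a $k$-cover for every even $k\ge(r\log n/\varphi)^C$.
\end{theorem}

\begin{proof}
For $r\le2$ the graph is bipartite, and K\"onig's theorem applies. By induction on $n$ and the first paragraph of Section \ref{sec.high}, we may assume that $G$ has no nontrivial tight set.

Take the vectors $z_j$ of Lemma \ref{lem.gen} and the sets $Y_j$ of Lemma \ref{lem.regions}. By Lemma \ref{lem.short}, after padding with zero differences,
\[ 2z_j=\sum_{i=1}^{\ell}(N_{ji}-N'_{ji}) , \]
where $\ell=\poly$ and all $N_{ji}$ and $N'_{ji}$ are perfect matchings of $G[Y_j]$. Each $Y_j$ meets at most $\poly$ others. So we can color the indices with $\chi=\poly$ colors in such a way that sets of the same color are disjoint. By Lemma \ref{lem.gen}, there is a multiple $a=\poly$ of $2r$ such that every balanced integer vector of norm at most $\beta$ equals $\sum a_jz_j$ for some integers $a_j$ with $|a_j|\le a$.

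Given such integers $a_j$, form $2a\chi\ell$ perfect matchings of $G$ as follows. For each color and each $i\le\ell$, take $2a$ copies of $M$. For each $j$ of that color, replace the edges inside $Y_j$ by $N_{ji}$ in $a+a_j$ of the copies, and by $N'_{ji}$ in the other $a-a_j$. The sum of all these matchings is
\begin{equation}
\label{eq.absorb}
a\,w+2\sum_j a_jz_j ,
\end{equation}
where $w$ is a sum of $2\chi\ell$ perfect matchings and does not depend on the integers $a_j$.

Now put $y=(k/2)\one-(a/2)w$ and $h=k/2-a\chi\ell/r$. Then $y$ and $h$ are integral, $y-h\one$ is balanced, and $\|y-h\one\|\le a\chi\ell$. If $C$ is large enough, this norm is at most $h/(3r)$. Lemma \ref{lem.approx} gives $y=M_1+\ldots+M_{hr}+z$, where $z$ is balanced and integral with $\|z\|\le\beta$. Hence
\[ k\one=2(M_1+\ldots+M_{hr})+(a\,w+2z). \]
By (\ref{eq.absorb}), the last bracket is a sum of perfect matchings. Counting edges at a vertex shows that there are $kr$ matchings in all.
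\end{proof}

Applying the theorem to the graph with $rx_e$ copies of each edge $e$, we get:

\begin{corollary}
\label{cor.terms}
Let $x$ be a fractional perfect matching on $n$ vertices such that $rx$ is integral, where $r$ is a positive integer. Suppose that $x(\delta(S))\ge\varphi|S|$ whenever $|S|\le n/2$, where $\varphi\in(0,1]$. Then $x$ is the average of $kr$ perfect matchings for every even $k\ge(r\log n/\varphi)^C$. In particular, $x$ has a decomposition with $(r\log n/\varphi)^{O(1)}$ terms.
\end{corollary}

The 3-graphs are exactly the bridgeless cubic graphs. Hence:

\begin{corollary}
Every bridgeless cubic graph with $n$ vertices and expansion $\varphi\in(0,1]$ has a nonempty list of $(\log n/\varphi)^{O(1)}$ perfect matchings such that each edge lies in exactly one third of them.
\end{corollary}

\begin{remark}
The hypothesis that $k$ is even cannot be dropped, by the examples in Section \ref{sec:intro}. The hypothesis of expansion can be weakened. By the gluing argument of Section \ref{sec.high}, it is needed only for the graphs that remain after splitting $G$ repeatedly along tight sets.
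\end{remark}

\section{Discussion}
\label{sec.discussion}

The main question left open is whether a polylogarithmic bound holds without expansion. Lemma \ref{lem.imitate} does not extend to that setting. In a long cylinder, two perfect matchings can differ in a way that forces any imitation of one by the other to run along the whole cylinder. A general proof would have to share such long changes among many generators.

For expanders of fixed degree, is there a bound on $k$ that is independent of $n$? Our proof loses logarithmic factors both in sampling and in the lengths of paths. Finally, our construction uses a maximum cut and a constrained minimization in Lemma \ref{lem.trim}, so it proves existence only. It would be useful to have an efficient algorithm, in the spirit of \cite{Vaz}, which finds a decomposition with this few terms.

\end{document}
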